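\documentclass[12pt]{article}
\usepackage{mathpazo,amsmath,amssymb,amsthm,empheq,xcolor}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=0.92in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\definecolor{myblue}{rgb}{0.9,0.9,0.98}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KM}{Krasnosel'ski\u\i-Mann}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
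\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{\textsf{Baillon-Bruck-Reich with inequality constraints:\\
symmetry, angle boundedness, and strong convergence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the absence of compactness or regularity, the classical reason for
\emph{strong} convergence of a fixed point algorithm in Hilbert space is
symmetry: the mappings are linear or odd, the functions are even, or the sets
are symmetric. A single inequality constraint breaks this symmetry.

We prove that strong convergence survives \emph{finitely many linear
inequalities}, provided that the centre of symmetry satisfies them. The result
covers the proximal point algorithm for an even convex function; almost cyclic,
remotest and (almost surely) i.i.d.\ random projections onto finitely many
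symmetric convex sets; and the projected \KM\ iteration, with divergent-series
parameters, of an odd averaged mapping $T$ for which $\Id-T$ is angle bounded.
For linear averaged $T$, angle boundedness is also \emph{necessary}: whenever it
fails, two equations and one inequality suffice to destroy strong convergence.
\end{abstract}

\section{Introduction}

Our standing assumptions are that
\begin{empheq}[box=\mybluebox]{equation}
\text{$X$ is a real Hilbert space}
\end{empheq}
and that
\begin{empheq}[box=\mybluebox]{equation}
\label{e:T}
\text{$T\colon X\to X$ is nonexpansive and $T0=0$.}
\end{empheq}
The relaxations of $T$ are denoted by
\begin{empheq}[box=\mybluebox]{equation}
T_\lambda:=(1-\lambda)\Id+\lambda T .
\end{empheq}
If $(\lambda_n)_\nnn$ lies in $[0,1]$ and $\sum_n\lambda_n(1-\lambda_n)=\infty$,
then the \KM\ iteration $x_{n+1}:=T_{\lambda_n}x_n$ converges weakly to a fixed
point \cite{Reich}, though not always strongly \cite{GL}. Symmetry improves
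matters.

\begin{fact}[Baillon-Bruck-Reich]
\label{f:BBR}
If $T$ is odd and $0<\lambda<1$, then $(T_\lambda^nx_0)_\nnn$ converges strongly
to a fixed point of $T$, for every $x_0\in X$.
\end{fact}
\begin{proof}
See \cite{BBR}, or \cite[Section~5.2]{BC}.
\end{proof}

\begin{fact}[Bartz-Bauschke-Gao]
\label{f:BBG}
If $T$ is linear, $(\lambda_n)_\nnn$ lies in $[0,1]$ and
$\sum_n\lambda_n(1-\lambda_n)=\infty$, then the \KM\ iteration converges
strongly to $P_{\Fix T}\,x_0$.
\end{fact}
\begin{proof}
See \cite[Theorem~2.3]{BBG}.
\end{proof}

The same pattern recurs for other methods. The gradient flow and the proximal
point algorithm converge strongly for \emph{even} convex functions
\cite{Bruck,BL}. Almost cyclic projections onto \emph{subspaces} converge
strongly \cite{Sakai}, and so do remotest projections onto hyperplanes through
the origin \cite{Jones} and onto \emph{symmetric} convex sets \cite{BK}. Without
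symmetry, strong convergence already fails for alternating projections between
a hyperplane and a cone \cite{Hundal}; see \cite{BT,BLW} for recent
counterexamples. Positive results then typically rely on compactness,
interiority or bounded regularity \cite{BB,BNP}, or on lattice structure
\cite{BST}.

The paper \cite{BBG} closes by asking whether linearity can be weakened to
oddness. We look past oddness, at a feature that most optimization problems
have and that neither hypothesis allows: inequality constraints. The model is
the projected iteration
\begin{equation}
\label{e:PKM}
(\forall\nnn)\quad x_{n+1}:=P_C\,T_{\lambda_n}x_n ,
\end{equation}
where $C$ is a \emph{polyhedron}, i.e., an intersection of finitely many closed
half-spaces. Its behaviour turns out to depend on a classical property.
Following \cite{BrBr}, a monotone mapping $A\colon X\to X$ is \emph{angle
bounded} if there is $\sigma\geq0$ such that
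\begin{equation}
\label{e:angle}
(\forall x,y,z\in X)\quad\scal{Ax-Az}{z-y}\leq\sigma\scal{Ax-Ay}{x-y}.
\end{equation}
Gradients of convex functions satisfy \eqref{e:angle} with $\sigma=1$. For
linear $A$, this is the sector condition on the numerical range that is used in
\cite{BS} to study products of linear projectors.

\emph{Our aim is to show that finitely many linear inequalities satisfied by the
origin do not destroy the strong convergence of projection and proximal point
methods with symmetric data, nor that of \eqref{e:PKM} when $T$ is odd and
averaged and $\Id-T$ is angle bounded; and that, for linear averaged $T$, angle
boundedness is exactly what is needed.}

The symmetric part of the problem may be nonlinear in infinitely many variables,
the mappings may change from step to step, and no constraint qualification is
imposed. For the deterministic methods we obtain the estimate
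\begin{equation}
\label{e:est}
(\forall s\leq t)\quad\|x_s-x_t\|^2\leq c\,\big(\|x_s\|^2-\|x_t\|^2\big),
\end{equation}
where $c$ depends on the inequalities \emph{only through their number}.
Estimates of this form are known for subspaces: Sakai \cite{Sakai} treated
almost cyclic projections, and Kirchheim, Kopeck\'a and M\"uller \cite{KKM}
treated projections in arbitrary order onto finitely many subspaces of finite
dimension or codimension. Our proof rests on a combinatorial inequality for
sequences in metric spaces (Lemma~\ref{l:key}).

That inequality, and the class of mappings to which it applies, are developed in
Section~\ref{s:aux}. Section~\ref{s:main} contains the main result
(Theorem~\ref{t:main}), its consequences and some limiting examples. The
converse (Theorem~\ref{t:conv}) is proved in Section~\ref{s:conv}, and
Section~\ref{s:last} lists open questions.

Unexplained notation is as in \cite{BC}. A set $S$ is \emph{symmetric} if
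$S=-S$. We write $u\cdot h$ for the dot product in $\RR^m$; it equals $0$ when
$m=0$.

\section{Auxiliary results}
\label{s:aux}

Given numbers $\eps_n\geq0$ and vectors $u_n\in\RR^m_+$, we abbreviate
\[
E(s,t):=\sum_{n=s}^{t-1}\eps_n
\quad\text{and}\quad
U(s,t):=\sum_{n=s}^{t-1}u_n .
\]

\begin{lemma}[key inequality]
\label{l:key}
Set $c_0:=1$ and $c_m:=400\,(14mc_{m-1})^m$ for $m\geq1$. Let $y_0,\dots,y_N$ be
points of a metric space, and let $d(s,t)$ be the distance from $y_s$ to $y_t$.
Suppose that $\eps_0,\dots,\eps_{N-1}\geq0$ and
$u_0,\dots,u_{N-1},h_1,\dots,h_N\in\RR^m_+$ satisfy
\begin{equation}
\label{e:key}
d(s,s+1)^2\leq\eps_s
\quad\text{and}\quad
\big|d(s,t)^2-U(s,t)\cdot h_t\big|\leq E(s,t)
\end{equation}
whenever $0\leq s<t\leq N$. Then $d(0,N)^2\leq c_mE(0,N)$.
\end{lemma}
\begin{proof}
We use induction on $m$. The case $m=0$ is contained in \eqref{e:key}, so let
$m\geq1$. We may assume that $d(0,N)^2>400E(0,N)$. After multiplying the metric
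by a constant, and each $\eps_n$ and $u_n$ by the square of that constant, we
have $d(0,N)=20$ and $E(0,N)<1$. In particular, consecutive points are less than
$1$ apart.

\emph{Step 1: a colouring.}
Let $\sigma$ be the first index with $d(0,\sigma)\geq10$. Then $d(0,\sigma)<11$
and $d(\sigma,N)>9$, so there is a first index $\tau>\sigma$ with
$d(\sigma,\tau)\geq1$. If $\sigma<t\leq\tau$, then $d(\sigma,t)<2$ and
$8<d(0,t)<13$. With $W:=U(0,\sigma)=U(0,t)-U(\sigma,t)$, we deduce from
\eqref{e:key} that
\[
58\leq W\cdot h_t\leq170\qquad(\sigma<t\leq\tau).
\]
Set $H_j:=\max_{\sigma<t\leq\tau}h_{t,j}$ for $j\in\{1,\dots,m\}$. All
coordinates are nonnegative, so $W_jH_j\leq170$. For each $t$ with
$\sigma<t\leq\tau$, choose $j$ such that $W_jh_{t,j}\geq58/m$, and call $j$ the
\emph{colour} of $t$. Then
\begin{equation}
\label{e:colour}
H_j\leq3m\,h_{t,j}\quad\text{whenever $t$ has colour $j$.}
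\end{equation}

\emph{Step 2: induction on the number of colours.}
Set $K:=14mc_{m-1}$. We claim that if $\sigma\leq s<t\leq\tau$ and the indices
strictly between $s$ and $t$ carry at most $k$ colours, then
\begin{equation}
\label{e:claim}
d(s,t)^2\leq K^kE(s,t).
\end{equation}
This holds if $t=s+1$, and hence if $k=0$. Let $k\geq1$, suppose that the claim
holds for $k-1$, and let $t>s+1$. Pick a colour $j$ that occurs strictly between
$s$ and $t$, and let $t_1<\dots<t_p$ be all its occurrences there. Set $t_0:=s$
and $t_{p+1}:=t$. The colour $j$ is missing strictly between $t_i$ and
$t_{i+1}$; hence
\begin{equation}
\label{e:gaps}
d(t_i,t_{i+1})^2\leq K^{k-1}E(t_i,t_{i+1})\qquad(0\leq i\leq p).
\end{equation}
For $i<p$, the index $t_{i+1}$ has colour $j$. By \eqref{e:colour},
\eqref{e:key} and \eqref{e:gaps},
\[
H_jU_j(t_i,t_{i+1})\leq3m\,U(t_i,t_{i+1})\cdot h_{t_{i+1}}
\leq6mK^{k-1}E(t_i,t_{i+1}).
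\]
Summing over $i<p$ gives $H_jU_j(s,t_p)\leq6mK^{k-1}E(s,t_p)$.

Now delete the $j$th coordinate of all vectors, and replace $\eps_n$ by
$\eps_n+H_ju_{n,j}$. The points $y_s,\dots,y_{t_p}$ then satisfy \eqref{e:key}
with $m-1$ in place of $m$. Therefore
\[
d(s,t_p)^2\leq c_{m-1}\big(E(s,t_p)+H_jU_j(s,t_p)\big)
\leq7mc_{m-1}K^{k-1}E(s,t_p).
\]
Together with \eqref{e:gaps} for $i=p$ and with
$d(s,t)^2\leq2d(s,t_p)^2+2d(t_p,t)^2$, this proves \eqref{e:claim}.

Finally, \eqref{e:claim} yields $1\leq d(\sigma,\tau)^2\leq K^mE(0,N)$, and so
$d(0,N)^2=400\leq c_mE(0,N)$.
\end{proof}

\begin{remark}[the role of nonnegativity]
Lemma~\ref{l:key} is false for vectors with coordinates of both signs: take
$y_n=n\in\RR$, $\eps_n=1$, $u_n=(1,-2n-1)$ and $h_t=(2t,1)$. It may be viewed as
a stable, metric relative of the fact that the matrices $\big((s-t)^2\big)$ have
rank at most three but unbounded nonnegative rank \cite{BeLa}.
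\end{remark}

The next result transfers Lemma~\ref{l:key} to Hilbert space. The device of
testing against an iterate with smallest residual comes from
\cite{Jones,Sakai}.

\begin{proposition}
\label{p:hilbert}
Let $x_0,\dots,x_N\in X$ and $\rho_0,\dots,\rho_N\in\RR$. Suppose that there are
numbers $\eps_n$ and vectors $u_n,h_t\in\RR^m_+$, for $0\leq n<N$ and
$0\leq t\leq N$, such that $0\leq\|x_n\|^2-\|x_{n+1}\|^2\leq\eps_n$ and
\begin{equation}
\label{e:test}
\big|\scal{x_{n+1}-x_n}{x_t}-u_n\cdot h_t\big|\leq\eps_n
\quad\text{whenever $\rho_t\leq\rho_n$.}
\end{equation}
Then $\|x_0-x_N\|^2\leq6c_mE(0,N)$.
\end{proposition}
\begin{proof}
Set $t_0:=0$, and let $t_{k+1}$ be the first index $t>t_k$ with
$\rho_t\leq\rho_{t_k}$, for as long as there is one. Let $t_p$ be the last index
so obtained, and set $t_{p+1}:=N$. Then $\rho_{t_l}\leq\rho_n$ whenever
$l\leq p$ and $n<t_{l+1}$.

If $s=t_k$ and $t=t_{k+1}$ with $k\leq p$, then \eqref{e:test} gives
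$\scal{x_t-x_s}{x_s}\geq U(s,t)\cdot h_s-E(s,t)\geq-E(s,t)$. Hence
\begin{equation}
\label{e:consec}
\|x_t-x_s\|^2=\|x_t\|^2-\|x_s\|^2-2\scal{x_t-x_s}{x_s}\leq2E(s,t).
\end{equation}
If $s=t_k$ and $t=t_l$ with $k<l\leq p$, then \eqref{e:test} and the identity
$\|x_t-x_s\|^2=\|x_s\|^2-\|x_t\|^2+2\scal{x_t-x_s}{x_t}$ give
\[
\big|\,\|x_t-x_s\|^2-2U(s,t)\cdot h_t\big|\leq3E(s,t).
\]
Thus Lemma~\ref{l:key} applies to $x_{t_0},\dots,x_{t_p}$, with the numbers
$3E(t_k,t_{k+1})$ and the vectors $2U(t_k,t_{k+1})$ and $h_{t_k}$. It yields
$\|x_0-x_{t_p}\|^2\leq3c_mE(0,t_p)$. Combine this with \eqref{e:consec} for
$k=p$.
\end{proof}

We turn to mappings that produce \eqref{e:test}. For $T$ as in \eqref{e:T}, set
\begin{equation}
\label{e:q}
q_T(x):=\scal{x-Tx}{x}=\tfrac12\big(\|x\|^2-\|Tx\|^2+\|x-Tx\|^2\big).
\end{equation}
Then $\|x-Tx\|^2\leq2q_T(x)$, so $q_T$ vanishes exactly on $\Fix T$. If $T$ is
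$\alpha$-averaged, i.e., if $0<\alpha<1$ and $T=R_\alpha$ with $R$ nonexpansive,
then this improves to
\begin{equation}
\label{e:avg}
\|x-Tx\|^2\leq2\alpha\,q_T(x).
\end{equation}

\begin{definition}[balanced mappings]
Let $m\in\NN$ and $\kappa>0$. A mapping $T$ satisfying \eqref{e:T} is
\emph{$(m,\kappa)$-balanced} if there are mappings $u,h\colon X\to\RR^m_+$, not
necessarily continuous, such that
\begin{equation}
\label{e:bal}
(\forall x,y\in X)\quad
\big|\scal{Tx-x}{y}-u(x)\cdot h(y)\big|\leq\kappa\big(q_T(x)+q_T(y)\big).
\end{equation}
\end{definition}

\begin{proposition}
\label{p:odd}
If $T$ is odd and $\Id-T$ is angle bounded, then $T$ is $(0,\kappa)$-balanced
for some $\kappa$. Conversely, if $T$ is linear and $(0,\kappa)$-balanced, then
$\Id-T$ is angle bounded.
\end{proposition}
\begin{proof}
Set $A:=\Id-T$. Applying \eqref{e:angle} to the triple $(0,y,x)$, we obtain
\begin{equation}
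\label{e:onesided}
\scal{Ax}{y}\leq q_T(x)+\sigma q_T(y).
\end{equation}
If $T$ is odd, then $q_T$ is even and the same bound holds for
$-\scal{Ax}{y}$. For the converse, apply \eqref{e:bal} to $x/\sqrt\kappa$ and
$\sqrt\kappa\,y$ to get \eqref{e:onesided} with $\sigma=\kappa^2$. Replacing
$(x,y)$ there by $(z-x,y-x)$ gives \eqref{e:angle}.
\end{proof}

Inequalities enter through the following notion, which allows auxiliary
variables.

\begin{definition}[symmetry modulo inequalities]
\label{d:mod}
A lower semicontinuous convex function $f\colon X\to[0,\infty]$ is \emph{even
modulo $m$ inequalities} if
\[
(\forall x\in X)\quad
f(x)=\inf\{\varphi(z)\mid z\in Z,\ Lz=x,\ \ell z\leq\beta\},
\]
with the infimum attained when it is finite. Here $Z$ is a real vector space,
$L\colon Z\to X$ and $\ell\colon Z\to\RR^m$ are linear, $\beta\in\RR^m_+$, and
$\varphi\colon Z\to[0,\infty]$ is convex and even with $\varphi(0)=0$. A closed
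convex set is \emph{symmetric modulo $m$ inequalities} if its indicator function
is even modulo $m$ inequalities.
\end{definition}

\begin{example}
\label{ex:mod}
Let $S\subseteq X$ be nonempty, closed, convex and symmetric. Let
$g\colon X\to[0,\infty]$ be lower semicontinuous, convex and even, with
$g(0)=0$. Let $a_1,\dots,a_m\in X$ and $\beta\in\RR^m_+$, and set
$P:=\{x\mid\scal{a_j}{x}\leq\beta_j\text{ for all }j\}$. Each of the following
is symmetric, or even, modulo $m$ inequalities:
\begin{enumerate}[(i),nosep]
\item $S\cap P$ and $g+\iota_P$ (take $Z=X$);
\item $g+\max\{0,\scal{a_1}{\cdot}-\beta_1,\dots,\scal{a_m}{\cdot}-\beta_m\}$
(take $Z=X\times\RR$, $\varphi(x,\xi)=g(x)+|\xi|$ and the inequalities
$\scal{a_j}{x}-\xi\leq\beta_j$);
\item $S+\RR_+a_1+\dots+\RR_+a_m$, if it is closed (take $Z=X\times\RR^m$).
\end{enumerate}
\end{example}

In the next proof, $u$ is a Lagrange multiplier and $h$ is a vector of slacks,
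as in Yannakakis's factorization theorem for extended formulations \cite{Yan}.

\begin{proposition}
\label{p:prox}
Let $f$ be even modulo $m$ inequalities. Then there are mappings
$u\colon\dom f^*\to\RR^m_+$ and $h\colon\dom f\to\RR^m_+$ such that
\begin{equation}
\label{e:FY}
(\forall v\in\dom f^*)(\forall y\in\dom f)\quad
\big|\scal{v}{y}+u(v)\cdot h(y)\big|\leq f^*(v)+f(y).
\end{equation}
Moreover, $\Prox_f$ is $(m,1)$-balanced.
\end{proposition}
\begin{proof}
Let $v\in\dom f^*$, and consider the convex function
\[
\psi\colon\RR^m\to[-\infty,\infty]\colon
w\mapsto\inf\{\varphi(z)-\scal{v}{Lz}\mid\ell z=w\}.
\]
We have $\inf_{w\leq\beta}\psi(w)=-f^*(v)$. Since $0\leq\beta$, the value
$\psi(0)$ is finite. The set $\dom\psi=\ell(\dom\varphi)$ is convex and
symmetric, so $0$ lies in its relative interior. Hence $\psi$ is proper
\cite[Theorem~7.2]{Rock}. A convex program with finite value and affine
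constraints has a Kuhn-Tucker vector as soon as some feasible point lies in the
relative interior of the domain of its objective \cite[Theorem~28.2]{Rock}. We
thus obtain $u=u(v)\in\RR^m_+$ such that
$\psi(w)+u\cdot(w-\beta)\geq-f^*(v)$ for all $w$. Using this for both $z$ and
$-z$, we find
\[
(\forall z\in Z)\quad
\big|\scal{v}{Lz}-u\cdot\ell z\big|\leq f^*(v)+\varphi(z)-u\cdot\beta .
\]
Given $y\in\dom f$, choose $z$ with $Lz=y$, $\ell z\leq\beta$ and
$\varphi(z)=f(y)$, and set $h(y):=\beta-\ell z$. Because $u\cdot\beta\geq0$, the
triangle inequality gives \eqref{e:FY}.

Now let $T:=\Prox_f$. Since $f\geq f(0)=0$, we have $T0=0$ and $f^*\geq0$. For
$x\in X$, the vector $v:=x-Tx$ lies in $\partial f(Tx)$, and so
$q_T(x)=\|v\|^2+f(Tx)+f^*(v)$. Consequently, for every $y\in X$,
\[
\big|\scal{v}{y}+u(v)\cdot h(Ty)\big|
\leq f^*(v)+f(Ty)+\|v\|\,\|y-Ty\|\leq q_T(x)+q_T(y).\qedhere
\]
\end{proof}

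\section{Main result}
\label{s:main}

The following theorem treats \eqref{e:PKM} and block-iterative projection
methods at the same time.

\begin{theorem}[main result]
\label{t:main}
Let $I$ be a nonempty finite set, let $\tfrac12\leq\alpha<1$, and for each
$i\in I$ let $T_i$ be $\alpha$-averaged and $(m_i,\kappa)$-balanced. Let $C$ be
symmetric modulo $m_C$ inequalities, and set $m:=m_C+\sum_im_i$. Let
$\lambda_{n,i}\geq0$ satisfy $\lambda_n:=\sum_i\lambda_{n,i}\leq1$. Starting
from $x_0\in C$, define
\begin{equation}
\label{e:iter}
(\forall\nnn)\quad
x_{n+1}:=P_C\Big(x_n+\sum_{i\in I}\lambda_{n,i}(T_ix_n-x_n)\Big).
\end{equation}
Assume that one of the following holds for some $M\geq1$.
\begin{enumerate}[\rm(i)]
\item \emph{(intermittent control)} There are indices $0=n_0<n_1<\cdots$ such
that every block $J=\{n_k,\dots,n_{k+1}-1\}$ satisfies
\[
(\forall i\in I)\quad
\sum_{n\in J}\lambda_n\leq M\min\Big\{1,\sum_{n\in J}\lambda_{n,i}\Big\}.
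\]
\item \emph{(remote control)} Each $T_i$ is the projector onto a closed convex
set $C_i$, and $\lambda_{n,i}>0$ only if
$Md_{C_i}(x_n)\geq\max_{j}d_{C_j}(x_n)$.
\item \emph{(random control)} The vectors $(\lambda_{n,i})_{i\in I}$, $\nnn$,
are independent random vectors, and
$\mathbb E\lambda_n\leq M\,\mathbb E\lambda_{n,i}$ for all $n$ and $i$.
\end{enumerate}
Then $(x_n)_\nnn$ converges strongly, and its limit lies in
$C\cap\bigcap_i\Fix T_i$ if $\sum_n\lambda_n=\infty$. In case {\rm(iii)}, this
holds almost surely. In cases {\rm(i)} and {\rm(ii)}, the estimate
\eqref{e:est} holds with a constant $c$ that depends only on $m$, $\kappa$,
$\alpha$ and $M$.
\end{theorem}
\begin{proof}
Write $q_i:=q_{T_i}$ and $q_C:=q_{P_C}$. By Proposition~\ref{p:prox}, $P_C$ is
$(m_C,1)$-balanced; it is also $\alpha$-averaged. Let $u^i,h^i$ and $u^C,h^C$ be
the mappings in \eqref{e:bal} for $T_i$ and $P_C$. Let $y_n$ be the argument of
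$P_C$ in \eqref{e:iter}, and set
\[
\delta_n:=\sum_{i}\lambda_{n,i}q_i(x_n)+q_C(y_n).
\]
Since $x_n\in C$, the Cauchy-Schwarz inequality and \eqref{e:avg} give
\begin{equation}
\label{e:step}
\|x_{n+1}-x_n\|^2\leq\|y_n-x_n\|^2
\leq2\alpha\lambda_n\sum_i\lambda_{n,i}q_i(x_n)\leq2\lambda_n\delta_n .
\end{equation}
Moreover,
$\|x_n\|^2-\|x_{n+1}\|^2=2\delta_n-\|y_n-x_n\|^2-\|x_{n+1}-y_n\|^2$. By
\eqref{e:step} and by \eqref{e:avg} for $P_C$, it follows that
\begin{equation}
\label{e:loss}
2(1-\alpha)\delta_n\leq\|x_n\|^2-\|x_{n+1}\|^2\leq2\delta_n .
\end{equation}
In particular, $\sum_n\delta_n\leq\|x_0\|^2/(2-2\alpha)$.

\emph{Step 1: an estimate valid for all parameters.}
Define the residual
\[
\rho(y):=\max_{i\in I}\ \inf_{z\in X}\big(q_i(z)+\|y-z\|^2\big).
\]
For each $y$ and $i$, choose $z_i(y)$ such that
$q_i(z_i(y))+\|y-z_i(y)\|^2\leq2\rho(y)$. (If $\rho(y)=0$, then $q_i(y)=0$ by
continuity, and $z_i(y):=y$ works.) We apply \eqref{e:bal} to $x$ and $z_i(y)$,
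and use $|\scal{T_ix-x}{y-z_i(y)}|\leq q_i(x)+\tfrac12\|y-z_i(y)\|^2$, to get
\[
\big|\scal{T_ix-x}{y}-u^i(x)\cdot h^i(z_i(y))\big|
\leq(\kappa+1)\big(q_i(x)+2\rho(y)\big).
\]
Since $q_C(x_t)=0$, we also have
$|\scal{x_{n+1}-y_n}{x_t}-u^C(y_n)\cdot h^C(x_t)|\leq q_C(y_n)$. Define vectors
in $\RR^m_+$ by
\[
u_n:=\Big(u^C(y_n),\big(\lambda_{n,i}u^i(x_n)\big)_{i\in I}\Big),
\qquad
h_t:=\Big(h^C(x_t),\big(h^i(z_i(x_t))\big)_{i\in I}\Big).
\]
Adding the preceding bounds shows that \eqref{e:test} holds with
$\rho_n:=\rho(x_n)$ and $\eps_n:=2(\kappa+1)(\delta_n+\lambda_n\rho_n)$. In view
of \eqref{e:loss}, Proposition~\ref{p:hilbert} applies to $x_s,\dots,x_t$ and
yields
\begin{equation}
\label{e:master}
(\forall s\leq t)\quad
\|x_s-x_t\|^2\leq12(\kappa+1)c_m\sum_{n=s}^{t-1}(\delta_n+\lambda_n\rho_n).
\end{equation}

Suppose for the moment that
\begin{equation}
\label{e:sum}
\sum_\nnn\lambda_n\rho_n<\infty .
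\end{equation}
By \eqref{e:master}, $(x_n)_\nnn$ is a Cauchy sequence; let $\bar x\in C$ be its
limit. If $\sum_n\lambda_n=\infty$, then $\rho_n\to0$ along a subsequence. Along
that subsequence, $z_i(x_n)\to\bar x$ and $q_i(z_i(x_n))\to0$. Hence
$q_i(\bar x)=0$, i.e., $\bar x\in\Fix T_i$, for every $i$. It remains to verify
\eqref{e:sum} and, in the first two cases, \eqref{e:est}.

\emph{Step 2: intermittent control.}
Let $J=\{n_k,\dots,n_{k+1}-1\}$, $\Lambda:=\sum_{n\in J}\lambda_n\leq M$ and
$\Delta:=\sum_{n\in J}\delta_n$. By \eqref{e:step} and the Cauchy-Schwarz
inequality,
\begin{equation}
\label{e:block}
\|x_s-x_t\|^2\leq2M\sum_{n=s}^{t-1}\delta_n
\qquad(n_k\leq s\leq t\leq n_{k+1}).
\end{equation}
Suppose that $\Lambda>0$. For each $i$, we have
$\sum_{n\in J}\lambda_{n,i}\geq\Lambda/M$, so some $n'\in J$ satisfies
$q_i(x_{n'})\leq M\Delta/\Lambda$. Taking $z=x_{n'}$ in the definition of
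$\rho$, we get $\rho_n\leq M\Delta/\Lambda+2M\Delta$ for all $n\in J$. Thus
\[
\sum_{n\in J}\lambda_n\rho_n\leq(M+2M^2)\Delta,
\]
which is also true if $\Lambda=0$. This proves \eqref{e:sum}. Every interval of
indices splits into a run of complete blocks and at most two partial blocks. We
apply \eqref{e:master} to the former and \eqref{e:block} to the latter; then
\eqref{e:est} follows from \eqref{e:loss}.

\emph{Step 3: remote control.}
Here $\rho_n\leq\max_jd_{C_j}^2(x_n)$, and so
\[
\lambda_n\rho_n\leq M^2\sum_i\lambda_{n,i}\|x_n-T_ix_n\|^2\leq2M^2\delta_n.
\]
This gives \eqref{e:sum} and, by \eqref{e:master} and \eqref{e:loss}, also
\eqref{e:est}.

\emph{Step 4: random control.}
The point $x_n$ is a continuous function of the parameters used before step
$n$, so it is independent of $(\lambda_{n,i})_{i\in I}$. Therefore
\[
\mathbb E\Big(\lambda_n\sum_iq_i(x_n)\Big)
\leq M\sum_i\mathbb E\lambda_{n,i}\;\mathbb Eq_i(x_n)\leq M\,\mathbb E\delta_n .
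\]
The right-hand side is summable, and $\rho_n\leq\sum_iq_i(x_n)$. Hence
\eqref{e:sum} holds almost surely.
\end{proof}

We now derive the three results announced in the introduction.

\begin{corollary}[projected \KM\ iteration]
\label{c:KM}
Suppose that $T$ is odd and averaged and that $\Id-T$ is angle bounded. Let $C$
be a polyhedron containing $0$ or, more generally, symmetric modulo finitely
many inequalities. Let $x_0\in C$, and let $(\lambda_n)_\nnn$ lie in $[0,1]$
with $\sum_n\lambda_n=\infty$. Then the sequence \eqref{e:PKM} converges
strongly to a point in $C\cap\Fix T$.
\end{corollary}
\begin{proof}
Use Proposition~\ref{p:odd} and Theorem~\ref{t:main}(i) with one mapping,
$n_k=k$ and $M=1$.
\end{proof}

For instance, let $g$ be convex and even with a $\beta$-Lipschitz gradient, and
let $0<\gamma<2/\beta$. Then $T:=\Id-\gamma\nabla g$ meets these hypotheses, and
\eqref{e:PKM} is the projected gradient method.

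\begin{corollary}[projection methods]
\label{c:proj}
For $i$ in a nonempty finite set $I$, let $C_i$ be the intersection of a closed
convex set $S_i$ and a polyhedron. Suppose that there is $z\in\bigcap_iC_i$ such
that every $S_i-z$ is symmetric. Let $x_0\in X$ and
$x_{n+1}:=P_{C_{i_n}}x_n$. Then $(x_n)_\nnn$ converges strongly to a point in
$\bigcap_iC_i$ in each of the following cases:
\begin{enumerate}[\rm(i),nosep]
\item for some integer $M$, every index occurs among any $M$ consecutive terms
of $(i_n)_\nnn$;
\item for every $n$, the set $C_{i_n}$ is at maximal distance from $x_n$;
\item almost surely, if the $i_n$ are i.i.d.\ and every index has positive
probability.
\end{enumerate}
\end{corollary}
\begin{proof}
Translate so that $z=0$. By Example~\ref{ex:mod} and Proposition~\ref{p:prox},
each $P_{C_i}$ is balanced. Apply Theorem~\ref{t:main} with $C=X$,
$\lambda_{n,i_n}=1$, and $\lambda_{n,i}=0$ for $i\neq i_n$.
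\end{proof}

An affine subspace is symmetric about each of its points. When all the $S_i$ are
affine, the hypothesis of Corollary~\ref{c:proj} thus reduces to
$\bigcap_iC_i\neq\varnothing$.

\begin{corollary}[proximal point algorithm and gradient flow]
\label{c:ppa}
Let $f$ be even modulo $m$ inequalities, let $x_0\in X$, and let $\gamma_n>0$
satisfy $\sum_n\gamma_n=\infty$. Then $x_{n+1}:=\Prox_{\gamma_nf}x_n$ satisfies
\eqref{e:est} with $c=2c_m$ and converges strongly to a minimizer of $f$. Every
trajectory of the semigroup generated by $-\partial f$ satisfies the same
estimate and converges strongly.
\end{corollary}
\begin{proof}
We apply Lemma~\ref{l:key} directly. Set
$v_n:=(x_n-x_{n+1})/\gamma_n\in\partial f(x_{n+1})$. Then
\begin{equation}
\label{e:ppa}
\|x_n\|^2-\|x_{n+1}\|^2
=\|x_n-x_{n+1}\|^2+2\gamma_n\big(f^*(v_n)+f(x_{n+1})\big),
\end{equation}
where all terms on the right are nonnegative. For $s<t$, we have
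\[
\|x_s-x_t\|^2=\|x_s\|^2-\|x_t\|^2-2\sum_{n=s}^{t-1}\gamma_n\scal{v_n}{x_t}.
\]
Since $f(x_t)\leq f(x_{n+1})$ for $n<t$, it follows from \eqref{e:FY} and
\eqref{e:ppa} that \eqref{e:key} holds with $u_n:=2\gamma_nu(v_n)$,
$h_t:=h(x_t)$ and $\eps_n:=2(\|x_n\|^2-\|x_{n+1}\|^2)$. This proves
\eqref{e:est}, and hence strong convergence. By \eqref{e:ppa},
$\sum_n\gamma_nf(x_{n+1})<\infty$; by lower semicontinuity, $f$ vanishes at the
limit. Finally, the estimate passes to the semigroup, which at time $t>0$ is the
pointwise limit of $(\Prox_{(t/n)f})^n$ on the closure of $\dom f$
\cite{Brezis}.
\end{proof}

The following remarks concern the hypotheses of these results.

\begin{remark}[with infinitely many inequalities, strong convergence fails]
\label{r:Hundal}
Hundal \cite{Hundal} found a closed convex cone $K$ and a hyperplane through $0$
for which alternating projections do not converge strongly. The cone $K$ is an
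intersection of half-spaces containing $0$. Any finite part of Hundal's sequence
is unchanged if $K$ is replaced by a suitable finite intersection of such
half-spaces. Hence the best constant in \eqref{e:est} is unbounded in $m$.
\end{remark}

\begin{remark}[the origin must satisfy the inequalities]
The condition $\beta\geq0$ cannot be omitted from Definition~\ref{d:mod}.
Indeed, with $K$ as in Remark~\ref{r:Hundal}, the convex hull $S$ of
$(K\times\{1\})\cup((-K)\times\{-1\})$ is symmetric, and
$K=\{x\mid(x,\xi)\in S\text{ for some $\xi$ with }-\xi\leq-1\}$.
\end{remark}

\begin{remark}[some control is needed]
If the order is unrestricted, then strong convergence can fail even for
projections onto three subspaces \cite{KM}.
\end{remark}

\begin{remark}[infinitely many symmetric sets]
In Theorem~\ref{t:main}(ii), the set $I$ may be infinite, provided that
$\sum_im_i<\infty$ and that each step has only finitely many nonzero parameters.
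The proof is the same, with suprema in place of maxima; note that
$\rho(y)\leq\|y\|^2$. Thus one may adjoin finitely many half-spaces containing
$0$ to an arbitrary family of nonempty symmetric closed convex sets. This
extends Jones's theorem \cite{Jones}.
\end{remark}

\begin{remark}[mappings that are not averaged]
Corollary~\ref{c:KM} holds without averagedness if
$\lambda:=\sup_n\lambda_n<1$: apply it to $T_\lambda$ with the parameters
$\lambda_n/\lambda$.
\end{remark}

\section{A converse in the linear case}
\label{s:conv}

Facts~\ref{f:BBR} and~\ref{f:BBG} do not require angle boundedness. We now show
that, once constraints are allowed, no linear averaged mapping can do without
it. In this section, $T$ is linear, $A:=\Id-T$ and $q:=q_T$. Because $T$ and
$T^*$ are nonexpansive,
\begin{equation}
\label{e:coco}
\|Ax\|^2\leq2q(x)\quad\text{and}\quad\|A^*x\|^2\leq2q(x).
\end{equation}
The first step is to find two equations that expose slow rotations.

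\begin{proposition}
\label{p:rot}
Suppose that $A$ has dense range and is not angle bounded. Then there are a
closed subspace $V$ of codimension two, weakly null sequences $(e_k)$ and
$(g_k)$ in $V$, and positive numbers $\omega_k\to0$ such that $\|e_k\|\to1$,
$\|g_k\|\to1$, $\scal{e_k}{g_k}\to0$, and $B:=P_VA|_V$ satisfies
\[
Be_k=\omega_kg_k+o(\omega_k)
\quad\text{and}\quad
Bg_k=-\omega_ke_k+o(\omega_k).
\]
\end{proposition}
\begin{proof}
By \eqref{e:coco} and the density of the range, every bounded sequence along
which $q$ tends to $0$ is weakly null. There are unit vectors $z_j$ with
$q(z_j)\to0$; otherwise $q$ would dominate a positive multiple of
$\|\cdot\|^2$, and $T$ would be $(0,\kappa)$-balanced, contrary to
Proposition~\ref{p:odd}. Thus $z_j\rightharpoonup0$, $Az_j\to0$ and
$A^*z_j\to0$.

\emph{Step 1.}
Let $J(\xi_1,\xi_2):=(-\xi_2,\xi_1)$ on $\RR^2$. We construct linear mappings
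$F_j\colon\RR^2\to X$ and positive numbers $\omega_j\to0$ such that
\begin{equation}
\label{e:frames}
F_j^*F_j\to\Id\quad\text{and}\quad\omega_j^{-1}F_j^*AF_j\to J .
\end{equation}
Let $\eta>0$. By Proposition~\ref{p:odd} and scaling, there are $x,y$ with
$\scal{Ax}{y}=1$ and $q(x)+q(y)<\eta$. From $q(x\pm y)\geq0$, we get
$|\scal{Ay}{x}+1|<\eta$. Choose $0<\omega<\eta$ with
$\sqrt\omega\,(\|x\|+\|y\|)<\eta$, and set
\[
F(\xi_1,\xi_2):=\xi_1(\sqrt\omega\,x+z_i)+\xi_2(\sqrt\omega\,y+z_l).
\]
If first $i$ and then $l$ is taken large enough, then $F^*F=\Id+O(\eta)$ and
$\omega^{-1}F^*AF=J+O(\eta)$. Letting $\eta\to0$ gives \eqref{e:frames}.

\emph{Step 2.}
The injective linear mappings $N\colon\RR^2\to X$ form a nonempty open subset
$\mathcal N$ of a Banach space. The projector $Q_N:=\Id-N(N^*N)^{-1}N^*$ onto
$\ker N^*$ depends norm-continuously on $N$. For $k\geq1$, let $\mathcal N_k$
consist of those $N\in\mathcal N$ for which there are a linear
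$F\colon\RR^2\to X$ and $0<\omega<1/k$ such that $G:=Q_NF$ satisfies
\[
\|G^*G-\Id\|<1/k\quad\text{and}\quad\|Q_NAG-\omega GJ\|<\omega/k .
\]
Each $\mathcal N_k$ is open. To prove that it is dense in $\mathcal N$, it
suffices to approximate those $N\in\mathcal N$ of the form $N=AD$ with
$D\colon\RR^2\to X$ linear.

By \eqref{e:coco}, \eqref{e:frames} and the skewness of $J$, we have
$\tau_j:=\omega_j+\|AF_j\|+\|A^*F_j\|=o(\sqrt{\omega_j})$. Choose $s_j>0$ with
$\tau_j=o(s_j)$ and $s_j=o(\sqrt{\omega_j})$, and set $G_j:=F_j+s_jD$. Then
$G_j^*G_j\to\Id$ and $G_j^*AG_j=F_j^*AF_j+O(s_j\tau_j+s_j^2)$. Consequently,
\[
M_j:=(G_j^*G_j)^{-1}G_j^*AG_j=\omega_jJ+o(\omega_j)
\]
and
\[
N_j:=\frac{AG_j-G_jM_j}{s_j}=N+\frac{AF_j-G_jM_j}{s_j}\to N .
\]
By construction, $G_j^*N_j=0$. For large $j$, we therefore have
$N_j\in\mathcal N$, $Q_{N_j}G_j=G_j$ and $Q_{N_j}AG_j=G_jM_j$; thus
$N_j\in\mathcal N_k$.

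By Baire's theorem, there is $N\in\bigcap_k\mathcal N_k$. Set $V:=\ker N^*$. If
$G$ and $\omega$ witness that $N\in\mathcal N_k$, take $e_k:=G(1,0)$,
$g_k:=G(0,1)$ and, renaming, $\omega_k:=\omega$. These sequences are weakly null
because $q(e_k)=\scal{Be_k}{e_k}\to0$ and likewise $q(g_k)\to0$.
\end{proof}

As in \cite{GL,Hundal}, the divergent sequence below makes successive quarter
turns through almost orthonormal vectors. Here a single inequality drives the
whole process: it is inactive while the iterates turn from $g_k$ to $e_k$, and
active while they turn from $e_k$ to $g_{k+1}$.

\begin{theorem}[characterization in the linear case]
\label{t:conv}
Suppose that $T$ is linear and averaged. Call $(\lambda_n)_\nnn$
\emph{admissible} if it lies in $[0,1]$ and $\sum_n\lambda_n=\infty$. Then the
following are equivalent:
\begin{enumerate}[\rm(i),nosep]
\item $\Id-T$ is angle bounded.
\item The sequence \eqref{e:PKM} converges strongly for every $C$ that is
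symmetric modulo finitely many inequalities, every $x_0\in C$, and every
admissible $(\lambda_n)_\nnn$.
\item For every cone of the form
\begin{equation}
\label{e:cone}
C=\{x\in X\mid\scal{a_1}{x}=\scal{a_2}{x}=0,\ \scal{a}{x}\geq0\}
\end{equation}
and every $x_0\in C$, the sequence \eqref{e:PKM} converges strongly for at least
one admissible $(\lambda_n)_\nnn$.
\end{enumerate}
\end{theorem}
\begin{proof}
Corollary~\ref{c:KM} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is
clear. Suppose that (i) fails; we show that (iii) fails.

By \cite[Proposition~2.1]{BBG}, $Y:=(\Fix T)^\perp$ is the closure of the range
of $A$. Hence $\scal{Ax}{y}=\scal{AP_Yx}{P_Yy}$, and $A|_Y\colon Y\to Y$ has
dense range and is not angle bounded. If $a_1,a_2,a$ and $x_0$ lie in $Y$, then
\eqref{e:PKM} coincides with the corresponding iteration in $Y$. We may thus
assume that $Y=X$ and apply Proposition~\ref{p:rot}.

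\emph{Step 1: the cone.}
For $k\geq1$, set
\[
\eps_k:=2^{-k^2},\qquad
\theta_k:=\eps_{k+1}/\eps_k=2^{-2k-1},\qquad
\gamma_k:=\theta_k^2\eps_k^2,\qquad
b_k:=Be_k/\omega_k .
\]
After passing to a subsequence of $(e_k,g_k,\omega_k)$, we may assume the
following, where $\omega_0:=1$:
\begin{enumerate}[(a),nosep]
\item $\|b_k-g_k\|\leq\gamma_k$, $\|Bg_k+\omega_ke_k\|\leq\gamma_k\omega_k$ and
$\omega_k\leq\gamma_k\omega_{k-1}$;
\item the Gram matrix of $e_k,g_k$ differs from the identity by at most
$\gamma_k$ in each entry;
\item $|\scal{v}{w}|\leq\gamma_k$ whenever $v\in\{e_k,g_k,b_k\}$,
$w\in\{e_j,g_j,b_j\}$ and $j<k$.
\end{enumerate}
Define
\[
a:=\sum_{k\geq1}\eps_kb_k\in V,\qquad
H:=\{x\mid\scal{a}{x}\geq0\},\qquad C:=V\cap H .
\]
Then $C$ has the form \eqref{e:cone}. Since $a\in V$, we have $P_C=P_HP_V$, and
so $P_CT_\lambda x=P_H(x-\lambda Bx)$ for $x\in V$. From now on, $k$ is large,
and the constants in $O(\cdot)$ do not depend on $k$. By (a)--(c),
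\begin{equation}
\label{e:a}
\scal{a}{g_k}=\eps_k+O(\gamma_k)>0
\quad\text{and}\quad
\scal{a}{e_k}=O(\gamma_k).
\end{equation}

\emph{Step 2: one quarter turn.}
Let $(x_n)_\nnn$ be given by \eqref{e:PKM} with admissible parameters. Suppose
that $p,r\in C$ have norm at most $2$, that $0<\nu\leq\eta\leq1$ and $\mu\geq0$,
and that
\begin{equation}
\label{e:turn}
\mu\scal{a}{p}=\mu\scal{a}{r}=0,\qquad
\|Bp+\nu r-\mu a\|\leq\eta\nu,\qquad
\|Br-\nu p\|\leq\eta\nu .
\end{equation}
We claim that for every $n$ there is $n'>n$ such that
\begin{equation}
\label{e:turned}
\|x_{n'}-r\|\leq\|x_n-p\|+11\eta .
\end{equation}
Set $y(t):=\cos(\nu t)p+\sin(\nu t)r$. Then $\|\dot y\|\leq4\nu$,
$\|\ddot y\|\leq4\nu^2$ and
$\|\dot y(t)+By(t)-\mu\cos(\nu t)a\|\leq2\eta\nu$. Let $\lambda\in[0,1]$ and
$0\leq t\leq t+\lambda\leq\pi/(2\nu)$. The point $y(t+\lambda)$ lies in $H$, and
it lies on the boundary of $H$ if $\mu>0$. Hence
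$y(t+\lambda)=P_H\big(y(t+\lambda)-\lambda\mu\cos(\nu t)a\big)$. Since $P_H$ is
nonexpansive,
\[
\|P_CT_\lambda y(t)-y(t+\lambda)\|
\leq\|y(t+\lambda)-y(t)+\lambda By(t)-\lambda\mu\cos(\nu t)a\|
\leq4\lambda\eta\nu .
\]
Let $n'$ be the largest index with
$\tau:=\lambda_n+\dots+\lambda_{n'-1}\leq\pi/(2\nu)$. Then $n'>n$ and
$\tau>\pi/(2\nu)-1$. Each $P_CT_{\lambda_i}$ is nonexpansive, so adding the
errors gives $\|x_{n'}-y(\tau)\|\leq\|x_n-p\|+2\pi\eta$. Since
$\|y(\tau)-r\|\leq4\nu$, we obtain \eqref{e:turned}.

\emph{Step 3: from $g_k$ to $e_k$.}
The mapping
\[
\Pi_k\colon x\mapsto x-\frac{\scal{a}{x}}{\scal{a}{g_k}}\,g_k
\]
sends $V$ into $V\cap\{a\}^\perp\subseteq C$. Take
$(p,r,\nu,\mu):=(g_k,\Pi_ke_k,\omega_k,0)$. By \eqref{e:a}, $p\in C$ and
$r=e_k+O(\theta_k^2)g_k$. Together with (a), this shows that \eqref{e:turn}
holds with $\eta=O(\theta_k)$.

\emph{Step 4: from $e_k$ to $g_{k+1}$.}
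Now set
\[
w_k:=\sum_{j=1}^k\frac{\eps_j\omega_k}{\eps_k\omega_j}\,e_j
\quad\text{and}\quad
(p,r,\nu,\mu):=\big(\Pi_kw_k,\ \Pi_kg_{k+1},\ \theta_k\omega_k,\
\omega_k/\eps_k\big).
\]
By (a), $\|w_k-e_k\|=O(\gamma_k/\eps_k)$, and so
$\scal{a}{w_k}=O(\gamma_k/\eps_k)$. It follows from \eqref{e:a} that
\[
p=w_k+O(\theta_k^2)g_k
\quad\text{and}\quad
r=g_{k+1}-\theta_k\big(1+O(\theta_k)\big)g_k .
\]
In particular, $\|p-e_k\|$ and $\|r-g_{k+1}\|$ are $O(\theta_k)$. We have
$Bw_k=\mu\sum_{j\leq k}\eps_jb_j$, $\mu\eps_{k+1}=\nu$,
$\|Bg_k\|=O(\omega_k)$ and $\omega_{k+1}\leq\theta_k^2\omega_k$. Therefore
\begin{align*}
Bp&=\mu a-\mu\sum_{j>k}\eps_jb_j+O(\theta_k^2\omega_k)
=\mu a-\nu g_{k+1}+O(\theta_k\nu),\\
Br&=Bg_{k+1}-\theta_k\big(1+O(\theta_k)\big)Bg_k=\nu e_k+O(\theta_k\nu).
\end{align*}
Thus \eqref{e:turn} again holds with $\eta=O(\theta_k)$.

\emph{Step 5: divergence.}
By Steps 2--4, there are $K$ and $k_0$, independent of the parameters, with the
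following property: for all $k\geq k_0$ and all $n$, some $n'>n$ satisfies
\[
\|x_{n'}-g_{k+1}\|\leq\|x_n-g_k\|+K\theta_k .
\]
Increase $k_0$ until $K\sum_{k\geq k_0}\theta_k\leq\tfrac12$, and take
$x_0:=g_{k_0}\in C$. For any admissible parameters, we obtain a subsequence with
$\|x_{n_k}-g_k\|\leq\tfrac12$ for all $k\geq k_0$. Since
$\|g_k-g_{k+1}\|\to\sqrt2>1$, the sequence $(x_n)_\nnn$ is not a Cauchy
sequence.
\end{proof}

\begin{remark}[both alternatives occur]
Every self-adjoint averaged $T$ satisfies (i). On the other hand, let $R$ be the
direct sum of the planar rotations by the angles $1/k$, $k\geq1$, and let
$T:=\tfrac12(\Id+R)$. For an orthonormal basis $x,y$ of the $k$th plane,
$|\scal{Ax}{y}|=\tfrac12\sin(1/k)$ while $q(x)+q(y)=1-\cos(1/k)$. Hence (i)
fails, and so Facts~\ref{f:BBR} and~\ref{f:BBG} do not carry over to
\eqref{e:PKM} as they stand.
\end{remark}

\section{Conclusions}
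\label{s:last}

The classical strong convergence theorems for even functions and symmetric sets
persist under finitely many linear inequalities that the origin satisfies. For
the deterministic methods considered here, the resulting estimate depends on the
inequalities only through their number. The same is true of the projected \KM\
iteration of an odd averaged mapping $T$ with $\Id-T$ angle bounded, and among
linear averaged mappings this hypothesis is necessary.

Three questions remain. First, Corollary~\ref{c:KM} does not cover mappings that
are not averaged when $\sup_n\lambda_n=1$; does it hold there if
$\sum_n\lambda_n(1-\lambda_n)=\infty$? Second, how fast must the best constant
in Lemma~\ref{l:key} grow with $m$? Third, in view of \cite{KKM} and \cite{KM},
do projections onto two subspaces and finitely many half-spaces containing $0$
converge strongly in every order?

\end{document}
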